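\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}

\title{Momentum Lets Adam Use Standard $\ell_\infty$-Smoothness:\\ A Tight $T^{-1/6}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Mohamadi and Li bound the convergence rate of Adam without momentum through an adaptive smoothness constant $H$, which can be of order $d$ times the standard $\ell_\infty$-smoothness $L$. They leave open whether $H$ can be replaced by $L$, and why momentum helps. We show that the two questions are linked. We extend their theorem to blockwise Adam with any $\beta_1\le\beta_2$, with a curvature term that decreases as momentum grows. For initial gap $\Delta$ and total noise level $\sigma$, the choice $1-\beta_2=(1-\beta_1)^2$ gives a rate with leading term $(\Delta L\sigma^4/T)^{1/6}$, free of $H$, of the dimension and of logarithms. We also prove a lower bound for every learning rate, stabilizer, initial second moment and pair $\beta_1\le\beta_2$. In high dimension, optimally tuned Adam takes
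$\widetilde\Theta\big(\sigma^4G^{-4}+\Delta\sigma^2G^{-4}\min\{H,L\sigma^2G^{-2}\}\big)$
steps to reach $\ell_1$ gradient norm $G$. Under standard smoothness alone, the exact exponent is $1/8$ without momentum, $1/7$ for $\beta_1=\beta_2$, and $1/6$ for the best pair.
\end{abstract}

\section{Introduction}\label{sec:intro}
Adam \citep{kingma} is the usual optimizer for language models, and geometry offers one explanation of its success. \citet{xie24} proved that Adam with $\beta_1=0$ reduces the $\ell_1$ norm of the gradient at a rate governed by a constant $H$, the least trace of one diagonal matrix that dominates the Hessian at every point. \citet{xie25} call $H$ the adaptive smoothness and extend the analysis to matrix preconditioners.

Two things remain unexplained. First, sign descent only needs the Lipschitz constant $L$ of the gradient as a map from $\ell_\infty$ to $\ell_1$. This is much smaller than $H$ when the curvature sits in different coordinates at different points. For instance, the cross-entropy $\ln\sum_ie^{x_i}-x_1$ has $L\le1$. It has $H\ge d/4$, since each diagonal entry of its Hessian equals $1/4$ somewhere. Second, \citet{xie24} report that their bound deteriorates when $\beta_1>0$, and they suggest that further assumptions on the loss are needed to explain momentum. This leads us to ask:
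\begin{quote}
\emph{How fast is Adam under standard $\ell_\infty$-smoothness, and does momentum change the answer?}
\end{quote}
We answer this in the noise model of \citet{xie24}, with no additional assumption on the loss. Momentum shrinks the largest possible update, so it reduces the second-order term in the descent lemma. The usual analysis loses this gain, because it treats the delay caused by momentum as an error in the first-order term. We show that the delay need not be charged there.

Our contributions are as follows; see Table~\ref{tab:main}.
\begin{enumerate}
\item We prove a convergence bound for blockwise Adam with any $\beta_1\le\beta_2$ (Theorem~\ref{thm:block}). At $\beta_1=0$ it recovers the main bound of \citet{xie24}.
\item We deduce a $T^{-1/6}$ rate under standard smoothness alone (Theorem~\ref{thm:main}).
\item We prove a lower bound that matches in $\Delta,L,H,\sigma$ and $G$ simultaneously, up to logarithms (Theorem~\ref{thm:lower}). It shows that the speedup from momentum is real, and it identifies the best $\beta_1$.
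\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Setting & Steps, in units of $\Delta\sigma^2/G^4$ & Rate given only $L$\\
\midrule
$\beta_1=0$ \citep{xie24} & $O(H)$ & depends on $d$\\
$\beta_1=0$ & $\widetilde\Theta(\min\{H,\,L(\sigma/G)^4\})$ & $T^{-1/8}$\\
$\beta_1=\beta_2$ & $\widetilde\Theta(L(\sigma/G)^3)$ & $T^{-1/7}$\\
best $\beta_1\le\beta_2$ & $\widetilde\Theta(\min\{H,\,L(\sigma/G)^2\})$ & $T^{-1/6}$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of steps for tuned Adam to reach $\ell_1$ gradient norm $G\ll\sigma$ in polynomially large dimension. Every row needs a further $\sigma^4/G^4$ steps, up to logarithms.}\label{tab:main}
\end{table}

\section{Preliminaries}
\paragraph{Notations.}
A partition $\Phi$ splits the $d$ coordinates into blocks, with block $b$ of size $d_b$. Put $\ip xy_b=x_{(b)}^\top y_{(b)}/d_b$ and $|x|_b=\ip xx_b^{1/2}$. The $\Phi$-norm and its dual are
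\[
\norm x=\max_b|x|_b,\qquad \norm x_*=\sum_bd_b|x|_b .
\]
For blocks of size one they are the $\ell_\infty$ and $\ell_1$ norms. The loss $f$ is differentiable and satisfies $f(x_0)-\inf f\le\Delta$. The symbol $\lesssim$ hides absolute constants only.

\paragraph{Algorithm.}
Write $\alpha_1=1-\beta_1$ and $\alpha_2=1-\beta_2$. Blockwise Adam starts from $m_0=0$ and $v_{0,b}=v_0$. At step $t$ it receives $g_t=\nabla f_t(x_{t-1})$ and sets
\begin{gather*}
m_t=\beta_1m_{t-1}+\alpha_1g_t,\qquad v_{t,b}=\beta_2v_{t-1,b}+\alpha_2|g_t|_b^2,\qquad s_{t,b}=\sqrt{v_{t,b}+\eps},\\
u_{t,(b)}=m_{t,(b)}/s_{t,b},\qquad x_t=x_{t-1}-\eta u_t .
\end{gather*}
Adam is the case of blocks of size one. Throughout, the hyperparameters satisfy
\begin{equation}\label{eq:range}
\eta>0,\qquad 0\le\beta_1\le\beta_2,\qquad 0<\beta_2<1,\qquad v_0,\eps\ge0,\qquad v_0+\eps>0 .
\end{equation}

\begin{definition}\label{def:smooth}
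The loss has \emph{standard smoothness} $L$ if $\norm{\nabla f(x)-\nabla f(y)}_*\le L\norm{x-y}$ for all $x,y$. It has \emph{adaptive smoothness} $H$ if there are $H_b>0$ with $\sum_bd_bH_b\le H$ and
\[
\sum_b\frac{d_b}{H_b}|\nabla f(x)-\nabla f(y)|_b^2\le\sum_bd_bH_b|x-y|_b^2\qquad\text{for all }x,y .
\]
We allow $H=\infty$, meaning that only standard smoothness is assumed.
\end{definition}
For a $C^2$ loss the second condition says $-A\preceq\nabla^2f\preceq A$, where $A$ is diagonal with entry $H_b$ on block $b$. It holds with the constant $H(f,\Phi)$ of \citet{xie24}, up to an arbitrarily small increase. By Cauchy--Schwarz we may take $L\le H$. For Adam we may also take $L\le\sup_x\sum_{i,j}|\nabla^2_{ij}f(x)|$, with the supremum outside the sum.

\begin{assumption}[Blockwise noise]\label{ass:noise}
The stochastic losses $f_t$ are independent. For all $t,x,b$ we have $\E\nabla f_t(x)=\nabla f(x)$ and $\E|\nabla f_t(x)-\nabla f(x)|_b^2\le\sigma_b^2$, where $\sum_bd_b\sigma_b\le\sigma$.
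\end{assumption}

\section{Main Results: Convergence Rates of Adam with Momentum}
For the upper bounds we take $T$ even and measure progress by
\[
\mathcal G_T=\frac2T\sum_{T/2<t\le T}\E\norm{\nabla f(x_{t-1})}_* .
\]
For a target accuracy $G$ we use the two ratios
\[
k=\sigma/G,\qquad R=\Delta L/G^2 .
\]

\subsection{Warmup: two pathwise properties of momentum}
Fix a block and drop its index. We will repeatedly use the facts
\begin{equation}\label{eq:basic}
s_t\ge\sqrt{\beta_2}\,s_{t-1},\qquad \sum_{j\ge0}(\beta_1^2/\beta_2)^j\le\frac1{\alpha_1},\qquad \sum_{j\ge0}\alpha_1(\beta_1/\sqrt{\beta_2})^j\le2,\qquad\sum_{j\ge0}\alpha_2\beta_2^{j/2}\le2 .
\end{equation}

\begin{lemma}\label{lem:path}
Let $\beta'=\beta_1\beta_2^{-1/4}$ and $\theta=(1-\beta')/\alpha_1$. Then $\frac34\le\theta\le1$ and $\beta'\le\min\{1,\beta_1+\alpha_2\}$. For every sequence of gradients,
\[
|u_t|^2\le\frac{\alpha_1}{\alpha_2}\qquad\text{and}\qquad\sum_{t=1}^T\ip{g_t}{u_t}\ge\theta\sum_{t=1}^T\ip{m_t}{u_t}.
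\]
\end{lemma}
\begin{proof}
We have $\beta_1\le\beta'\le\beta_1^{3/4}\le1-\frac34\alpha_1$ and $\beta'-\beta_1\le\beta_2^{3/4}-\beta_2\le\alpha_2$. By Cauchy--Schwarz,
\[
|m_t|^2\le\Big(\sum_{j\le t}\alpha_2\beta_2^{t-j}|g_j|^2\Big)\frac{\alpha_1^2}{\alpha_2}\sum_{j\ge0}(\beta_1^2/\beta_2)^j\le s_t^2\frac{\alpha_1}{\alpha_2}.
\]
Finally, $\alpha_1\ip{g_t}{u_t}=(|m_t|^2-\beta_1\ip{m_{t-1}}{m_t})/s_t$, and
\[
\frac{\ip{m_{t-1}}{m_t}}{s_t}\le\frac{\beta_2^{-1/4}}2\Big(\frac{|m_t|^2}{s_t}+\frac{|m_{t-1}|^2}{s_{t-1}}\Big).
\]
Sum over $t$ and use $m_0=0$.
\end{proof}
The first inequality is standard. It bounds the second-order term of a step by $\frac12\eta^2L\alpha_1/\alpha_2$. The second is a discrete form of the energy dissipation known for the Adam flow \citep{barakat}. It says that, in total, the updates correlate positively with the gradients, however fast the gradients change.

\subsection{Main result: Adam with \texorpdfstring{$1-\beta_2=(1-\beta_1)^2$}{1-beta2=(1-beta1)2}}
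\begin{theorem}[Main]\label{thm:main}
Let $f$ have standard smoothness $L$ and adaptive smoothness $H\in[L,\infty]$, and let Assumption~\ref{ass:noise} hold. Let $0<G\le\sigma/2$. Choose $\beta_1$ and $P$ in one of three ways:
\begin{enumerate}
\item[(i)] $1-\beta_1=k^{-2}$ and $P=k^4$;
\item[(ii)] $1-\beta_1=k^{-4}$ and $P=k^5$;
\item[(iii)] $\beta_1=0$ and $P=k^2\min\{H/L,k^4\}$.
\end{enumerate}
Run Adam, or blockwise Adam, with $1-\beta_2=k^{-4}$, $\eta=\sigma/(PL)$, $v_0=0$ and $\eps=(\sigma/d)^2$. Then $\mathcal G_T\lesssim G$ for every even $T\ge PR+k^4\ln(dk)$.
\end{theorem}
Solving for $G$ in case (i) gives
\begin{equation}\label{eq:rate}
\mathcal G_T\lesssim\Big(\frac{\Delta L\sigma^4}T\Big)^{1/6}+\sigma\Big(\frac{\ln(dT)}T\Big)^{1/4}
\end{equation}
once the right side is below a small constant times $\sigma$. The bound of \citet{xie24} asks for $k^2RH/L$ steps in place of $k^4R$. Case (i) improves on this by the factor $H/(k^2L)$, which can be of order $d/k^2$.

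\subsection{A general bound for blockwise Adam}
Theorem~\ref{thm:main} follows from a bound that needs no tuning.

\begin{theorem}[Main, blockwise Adam]\label{thm:block}
Let $f$ have standard smoothness $L$ and adaptive smoothness $H\le\infty$, and let Assumption~\ref{ass:noise} and \eqref{eq:range} hold. Let $F\ge0$ bound $\E\ln\frac{v_{T,b}+\eps}{v_0+\eps}$ for all $b$. One can always take
\begin{equation}\label{eq:F}
F=\ln\Big(1+\frac{(\sigma+\norm{\nabla f(x_0)}_*+\eta LT\sqrt{\alpha_1/\alpha_2})^2}{v_0+\eps}\Big).
\end{equation}
Define
\[
\kappa=1+\frac{\beta_2F}{\alpha_2T},\qquad\iota=\frac{\beta_2^{T/4}}{\alpha_2T},\qquad
\Lambda=\min\Big\{\kappa H,\;L\frac{\alpha_1}{\alpha_2}\Big\},\qquad
\Lambda'=\min\Big\{\kappa H,\;L\sqrt{\frac{\alpha_1}{\alpha_2}}\Big\}.
\]
Then
\[
\mathcal G_T\lesssim E+\sqrt{ED}+\frac{\beta_1\eta\Lambda'}{\alpha_1}+\sqrt{\beta_1}\,\iota\norm{\nabla f(x_0)}_*,
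\]
where
\[
E=\frac\Delta{\eta T}+\eta\Lambda+\kappa\sigma(\sqrt{\alpha_2}+\beta_1\alpha_1),\qquad
D=\sigma+d\sqrt\eps+\iota d\sqrt{v_0}+\frac{\beta_1\eta\Lambda}{\alpha_1}.
\]
\end{theorem}

\paragraph{Dependence on $\beta_1$.}
At $\beta_1=0$ all terms with a factor of $\beta_1$ disappear. What remains is the blockwise bound of \citet{xie24} in terms of $\Delta$, up to an absolute constant, with $\kappa H$ lowered to $\min\{\kappa H,L/\alpha_2\}$. Raising $\beta_1$ lowers $\Lambda$ further. The delay $\beta_1\eta\Lambda'/\alpha_1$ is not part of $E$, so it only has to be as small as $G$, whereas $E$ has to be as small as $G^2/\sigma$. The new noise term $\beta_1\alpha_1$ is dominated by $\sqrt{\alpha_2}$ whenever $(1-\beta_1)^2\le1-\beta_2$. This includes the common choices $(0.9,0.95)$ and $(0.9,0.99)$.

\subsection{A matching lower bound}
Here all blocks have size one. The hyperparameters may depend on $T$, on the dimension and on every $\sigma_i$.

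\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\Delta,\sigma,G>0$, $0<L\le H\le\infty$, $T\ge1$ and $\Gamma=\ln(kT)$. Suppose $k\ge C$, $R\ge C\Gamma^3$ and $d\ge(kT)^{21}$. Then there are $\sigma_1,\dots,\sigma_d$ with sum at most $\sigma$ such that the following holds. Take any hyperparameters in \eqref{eq:range} that satisfy at least one of
\begin{enumerate}
\item[(a)] $\alpha_2\ge C\Gamma/k^4$;
\item[(b)] $\displaystyle T\le\frac1{C\Gamma^5}\Big(k^4+Rk^2K+\frac{Rk\sqrt K}{\alpha_1}\Big)$, where $K=\min\{H/L,\max\{1,\alpha_1k^4\}\}$.
\end{enumerate}
There are a loss $f$ with initial gap at most $\Delta$, standard smoothness $L$ and adaptive smoothness $H$, and stochastic losses satisfying Assumption~\ref{ass:noise}, on which Adam has
\[
\Pr\Big[\min_{0\le t\le T}\norm{\nabla f(x_t)}_1\ge G\Big]\ge\frac12 .
\]
\end{theorem}

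\begin{corollary}\label{cor:tight}
In the setting of Theorem~\ref{thm:lower}, its conclusion holds whenever $T\le c(k^4+PR)/\Gamma^6$, where $c>0$ is an absolute constant and
\[
P=\begin{cases}k^2\min\{H/L,k^2\}&\text{for arbitrary }\beta_1\le\beta_2,\\ k^5&\text{if }\beta_1=\beta_2,\\ k^2\min\{H/L,k^4\}&\text{if }\beta_1=0 .\end{cases}
\]
\end{corollary}
\begin{proof}
If $\alpha_1\ge k^{-2}$, then $K\ge\min\{H/L,k^2\}$. If $\alpha_1<k^{-2}$, then
\[
k\sqrt K/\alpha_1\ge k^2\min\{k\sqrt{H/L},k^2\}\ge k^2\min\{H/L,k^2\}.
\]
If $\beta_1=\beta_2$ and (a) fails, then $k/\alpha_1\ge k^5/(C\Gamma)$. If $\beta_1=0$, then $K=\min\{H/L,k^4\}$.
\end{proof}
Together with Theorem~\ref{thm:main}, this proves Table~\ref{tab:main}; its last row uses the better of (i) and (iii).

\paragraph{The best amount of momentum.}
Suppose $H\ge k^4L$. The sum in (b) is then at least
\[
Rk^4\max\{\alpha_1k^2,(\alpha_1k^2)^{-1/2}\}.
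\]
So attaining the complexity of case (i) forces $1-\beta_1$ to equal $(G/\sigma)^2$ up to logarithms. No $\beta_1$ that stays bounded away from $1$ can improve on the exponent $1/8$.

\subsection{Proof sketch}
For Theorem~\ref{thm:block}, we subtract the noise from the second inequality of Lemma~\ref{lem:path}. This shows that the expected decrease of the loss controls the conditional mean $\hat m_t$ of the momentum, with errors that involve only the noise (Lemma~\ref{lem:first}). We then bound the denominators (Lemma~\ref{lem:den}). Only in the last step do we compare $\hat m_t$ with the true gradient (Lemma~\ref{lem:lag}), which is why the delay stays out of $E$. The proof is in Appendix~\ref{app:upper}.

For Theorem~\ref{thm:lower}, we spread a gradient of norm $G$ over many noisy coordinates, where Adam moves slowly. If $\alpha_2$ is large, rare spikes drive other coordinates uphill and cancel all progress. If $\alpha_2$ is small, a set of nearly noiseless coordinates take turns moving very fast and act as a clock. The loss can read this clock in two ways. It can raise its value, which defeats light momentum. It can also rotate its gradient, which defeats heavy momentum. The proof is in Appendix~\ref{app:lower}.

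\section{Related Works}
\paragraph{Convergence rate of Adam.}
Under Euclidean smoothness, rates of order $T^{-1/4}$, up to logarithms, are known for Adam with momentum \citep{defossez,wang,li}. Their bounds on the $\ell_1$ norm depend polynomially on $d$. \citet{xie25} treat structured preconditioners under adaptive smoothness, and their nonconvex analysis of these methods has no momentum. \citet{vaswani} analyze deterministic Adam under a non-uniform version of standard $\ell_\infty$-smoothness.

\citet{liu} proves a $T^{-2/13}$ rate for a relaxed stationarity measure on Lipschitz nonsmooth losses, with $\beta_1=\beta_2$ and a randomly scaled learning rate. He notes that an $\ell_\infty$ version of the measure removes $d$. On smooth losses this corresponds to the exponent $1/7$, so that exponent in Theorem~\ref{thm:main}(ii) is anticipated by his work. We obtain it with a constant learning rate and unbounded gradients, prove it tight, and beat it with $\beta_1<\beta_2$.

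\paragraph{Sign descent.}
With momentum, sign descent has leading complexity $k^2R$ under standard smoothness; see \citet{xie25} and the matching lower bound of \citet{tao}. Our rates are therefore optimal for Adam, but not among all algorithms.

\paragraph{Comparison with \citet{kim}.}
They obtain a $T^{-1/4}$ rate without logarithms, and optimal heavy-tailed exponents, under adaptive smoothness. Their algorithm uses a separate $\eps_i$ tuned to the noise and curvature of each coordinate. For a shared $\eps$ and finite variance they prove a $T^{-1/4}$ lower bound. In it, a control coordinate with wrong-sign observations offsets the progress of many noisy coordinates. We use the same device, and the term $k^4$ in Theorem~\ref{thm:lower} is essentially their bound. Our other two terms determine the dependence on $L$, $H$ and $\beta_1$.

\paragraph{Other sources of the proof.}
The logarithmic estimate in Lemma~\ref{lem:second} and the overall Cauchy--Schwarz scheme follow \citet{xie24}. Lemma~\ref{lem:den} is close to a denominator estimate of \citet{kim}, and the decomposition of the momentum error follows \citet{cutkosky}. Rare large gradients as an obstacle for Adam go back to \citet{reddi}. \citet{tao} use a rotating gradient against sign descent with momentum. \citet{drori} interpolate a loss along a prescribed trajectory to prove lower bounds for SGD. Our interpolation uses the envelope construction of \citet{azagra}.

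\section{Conclusion}
We extended the convergence theorem of \citet{xie24} to momentum and to standard smoothness, and determined the resulting complexity of tuned Adam up to logarithms. Momentum improves the exponent from $1/8$ to $1/6$, which is attained at $1-\beta_2=(1-\beta_1)^2$.

Our results concern constant hyperparameters with $\beta_1\le\beta_2$, a fixed noise level and no bias correction. For a fixed $\beta_1\in(0,1)$, the term $\beta_1\alpha_1\sigma$ in $E$ does not vanish as $\beta_2\to1$, and we do not claim tightness there. The lower bound uses polynomially large dimension. Its stochastic losses are independent but not identically distributed, as the model of \citet{xie24} permits.

\appendix
\section{Proof for the Convergence Rate of Blockwise Adam}\label{app:upper}
Let $\E_t$ denote expectation given $f_1,\dots,f_{t-1}$. Put
\[
\bar g_t=\nabla f(x_{t-1}),\qquad\xi_t=g_t-\bar g_t,\qquad\hat m_t=\E_tm_t=\beta_1m_{t-1}+\alpha_1\bar g_t,\qquad e_t=\bar g_t-\hat m_t,
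\]
and $\eps_t=\eps+\beta_2^tv_0$. By Lemma~\ref{lem:path} the iterates are bounded deterministically, so all expectations below are finite. In the next three lemmas we fix a block and drop its index, except on $\sigma_b$. Define
\[
h_t=\frac{|g_t|}{s_t},\qquad r_t^2=\beta_2v_{t-1}+\eps,\qquad\tilde s_t^2=r_t^2+\alpha_2(|\bar g_t|^2+\sigma_b^2),\qquad Q_t=\frac{|\hat m_t|^2}{\tilde s_t}.
\]
The quantities $r_t,\tilde s_t,Q_t$ are known before step $t$. Also $s_t^2=r_t^2+\alpha_2|g_t|^2$, $\E_ts_t^2\le\tilde s_t^2$ and $r_t\ge\sqrt{\beta_2}s_{t-1}$.

\begin{lemma}\label{lem:second}
$\E\sum_{t=1}^Th_t^2\le\kappa T$ and $\E\sum_{t=1}^T|u_t|^2\le4\kappa T$. The choice \eqref{eq:F} of $F$ is valid.
\end{lemma}
\begin{proof}
We have $\alpha_2h_t^2\le1-\beta_2s_{t-1}^2/s_t^2\le\alpha_2+\beta_2\ln(s_t^2/s_{t-1}^2)$. Summing gives the first bound. By \eqref{eq:basic}, $|u_t|\le\sum_{j\le t}\alpha_1(\beta_1/\sqrt{\beta_2})^{t-j}h_j$, so Young's convolution inequality gives the second.

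Finally, $\E v_T\le v_0+\sigma_b^2+\max_t\E|\bar g_t|^2$, and $|\bar g_t|\le\norm{\nabla f(x_0)}_*+\eta LT\sqrt{\alpha_1/\alpha_2}$ by Lemma~\ref{lem:path}. Jensen's inequality gives \eqref{eq:F}.
\end{proof}

\begin{lemma}[First-order term]\label{lem:first}
\[
\E\sum_{t=1}^T\ip{\bar g_t}{u_t}\ge\frac34\E\sum_{t=1}^TQ_t-\kappa\sigma_bT(\beta_1\alpha_1+9\sqrt{\alpha_2}).
\]
\end{lemma}
\begin{proof}
Substitute $g_t=\bar g_t+\xi_t$ and $m_t=\hat m_t+\alpha_1\xi_t$ in Lemma~\ref{lem:path}. Since $1-\theta\alpha_1=\beta'$,
\begin{equation}\label{eq:split}
\sum_t\ip{\bar g_t}{u_t}\ge\theta\sum_t\ip{\hat m_t}{u_t}-\beta'\sum_t\ip{\xi_t}{u_t}.
\end{equation}

\emph{The first sum.} The Euclidean triangle inequality gives $|\tilde s_t-s_t|^2\le\alpha_2(|\xi_t|^2+\sigma_b^2)$. Also $|\hat m_t|\le\E_t[s_t|u_t|]\le\tilde s_t(\E_t|u_t|^2)^{1/2}$. Write $u_t=m_t/\tilde s_t+u_t(\tilde s_t-s_t)/\tilde s_t$. By Cauchy--Schwarz,
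\[
\E_t\ip{\hat m_t}{u_t}\ge Q_t-\frac{|\hat m_t|}{\tilde s_t}\sqrt{2\alpha_2}\,\sigma_b(\E_t|u_t|^2)^{1/2}\ge Q_t-\sqrt{2\alpha_2}\,\sigma_b\,\E_t|u_t|^2 .
\]
By Lemma~\ref{lem:second}, these errors have expected sum at most $4\sqrt{2\alpha_2}\,\kappa\sigma_bT$.

\emph{The second sum.} Set $u_0=0$. We have $\beta_1|m_{t-1}|/r_t\le|u_{t-1}|$ and $0\le1-r_t/s_t\le\sqrt{\alpha_2}h_t$. Hence
\[
|u_t-\beta_1m_{t-1}/r_t|\le h_t(\alpha_1+\sqrt{\alpha_2}|u_{t-1}|).
\]
The vector $\beta_1m_{t-1}/r_t$ is known before step $t$, so
\[
\E_t\ip{\xi_t}{u_t}\le\sigma_b(\E_th_t^2)^{1/2}(\alpha_1+\sqrt{\alpha_2}|u_{t-1}|).
\]
Cauchy--Schwarz and Lemma~\ref{lem:second} give $\E\sum_t\ip{\xi_t}{u_t}\le\kappa\sigma_bT(\alpha_1+2\sqrt{\alpha_2})$. Moreover $\beta'(\alpha_1+2\sqrt{\alpha_2})\le\beta_1\alpha_1+3\sqrt{\alpha_2}$.

Insert both estimates in \eqref{eq:split}, and use $\frac34\le\theta\le1$ and $3+4\sqrt2\le9$.
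\end{proof}

For a sequence $y=(y_j)$ define the seminorm $N_t(y)=(\sum_{j=1}^t\alpha_2\beta_2^{t-j}|y_j|^2)^{1/2}$.

\begin{lemma}[Denominator]\label{lem:den}
Let $W_t=\sqrt{\eps_t}+\sigma_b+N_t(\xi)+N_t(e)$ and $Y_t=\sum_{j\le t}\alpha_2\beta_2^{(t-j)/2}Q_j$. Then $\tilde s_t\le2W_t+Y_t$ and $\sum_{t\le T}Y_t\le2\sum_{t\le T}Q_t$.
\end{lemma}
\begin{proof}
Let $Z_t=N_t(\hat m)$. We have $g_j=\hat m_j+e_j+\xi_j$ and $\bar g_t=\hat m_t+e_t$, so the triangle inequality gives $\tilde s_t\le Z_t+W_t$. For $j\le t$ we have $\beta_2^{(t-j)/2}(Z_j+W_j)\le Z_t+W_t$, term by term. Therefore
\[
Z_t^2=\sum_{j\le t}\alpha_2\beta_2^{t-j}\tilde s_jQ_j\le(Z_t+W_t)Y_t .
\]
Since $Z_t^2\ge(Z_t+W_t)(Z_t-W_t)$, we get $Z_t\le W_t+Y_t$. This proves the first claim. The second follows from \eqref{eq:basic}.
\end{proof}

Let $\delta_t=\bar g_t-\bar g_{t-1}$. Then $e_1=\beta_1\bar g_1$, and $e_t=\beta_1(e_{t-1}+\delta_t-\alpha_1\xi_{t-1})$ for $t\ge2$. Unrolling gives
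\begin{equation}\label{eq:e}
e_t=\beta_1^t\bar g_1+l_t+\nu_t,\qquad l_t=\sum_{j=2}^t\beta_1^{t-j+1}\delta_j,\qquad\nu_t=-\alpha_1\sum_{j<t}\beta_1^{t-j}\xi_j .
\end{equation}
We now restore the block index.

\begin{lemma}[Delay]\label{lem:lag}
\[
\frac1T\E\sum_{t=1}^T\norm{l_t}_*\le\frac{2\beta_1\eta\Lambda'}{\alpha_1},\qquad\frac1T\E\sum_{t=1}^T\sum_bd_bN_{t,b}(l)\le\frac{2\beta_1\eta\Lambda}{\alpha_1}.
\]
\end{lemma}
\begin{proof}
We first prove the bounds involving $L$. By Lemma~\ref{lem:path}, $\norm{\delta_j}_*\le\eta L\sqrt{\alpha_1/\alpha_2}$, and summing a geometric series bounds $\norm{l_t}_*$. For the second bound, the triangle inequality and \eqref{eq:basic} give
\[
N_{t,b}(l)\le\sum_{j=2}^t|\delta_j|_b\Big(\sum_{i=j}^t\alpha_2\beta_2^{t-i}\beta_1^{2(i-j+1)}\Big)^{1/2}\le\beta_1\sqrt{\frac{\alpha_2}{\alpha_1}}\sum_{j=2}^t\beta_2^{(t-j)/2}|\delta_j|_b .
\]
Hence $\sum_bd_bN_{t,b}(l)\le2\beta_1\eta L/\alpha_2$, as required.

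For the bounds involving $H$, let $X_{t,b}$ be either $|l_t|_b$ or $N_{t,b}(l)$. In both cases
\[
\sum_tX_{t,b}^2\le\sum_t|l_t|_b^2\le(\beta_1/\alpha_1)^2\sum_{t\ge2}|\delta_t|_b^2 .
\]
Adaptive smoothness and Lemma~\ref{lem:second} give $\E\sum_{t\ge2}\sum_bd_b|\delta_t|_b^2/H_b\le4\eta^2\kappa HT$. Therefore
\[
\E\sum_{t,b}d_bX_{t,b}\le(HT)^{1/2}\Big(\E\sum_{t,b}\frac{d_b}{H_b}X_{t,b}^2\Big)^{1/2}\le\frac{2\beta_1\eta\sqrt\kappa HT}{\alpha_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
The two smoothness conditions give
\[
f(x_t)-f(x_{t-1})\le-\eta\sum_bd_b\ip{\bar g_t}{u_t}_b+\frac{\eta^2}2\min\Big\{L\norm{u_t}^2,\sum_bd_bH_b|u_t|_b^2\Big\}.
\]
By Lemmas~\ref{lem:path} and~\ref{lem:second}, the last terms have expected sum at most $2\eta^2\Lambda T$. Lemma~\ref{lem:first} then yields
\begin{equation}\label{eq:Q}
\frac1T\E\sum_{t=1}^T\sum_bd_bQ_{t,b}\le12E .
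\end{equation}
For an array $X_{t,b}$ write $\mathsf A[X]=\frac2T\E\sum_{T/2<t\le T}\sum_bd_bX_{t,b}$. Put $I=\sqrt{\beta_1}\,\iota\norm{\bar g_1}_*$.

Consider the first term of \eqref{eq:e}. Both its block norm and its seminorm $N_{t,b}$ are at most $\sqrt{\beta_1}\beta_2^{t/2}|\bar g_1|_b$. For the seminorm we use $\alpha_2\sum_{j\ge1}(\beta_1^2/\beta_2)^j\le\beta_1$. Also $\frac2T\sum_{t>T/2}\beta_2^{t/2}\le4\iota$.

For the noise terms, orthogonality of martingale differences gives $\E|\nu_t|_b^2\le\beta_1\alpha_1\sigma_b^2$. By Jensen's inequality, $\E N_{t,b}(\nu)\le\sigma_b$ and $\E N_{t,b}(\xi)\le\sigma_b$. Combining these facts with Lemmas~\ref{lem:den} and~\ref{lem:lag} and with \eqref{eq:Q},
\[
\mathsf A[\tilde s]\lesssim E+D+I,\qquad\mathsf A[|e|]\lesssim I+\frac{\beta_1\eta\Lambda'}{\alpha_1}+\sigma\sqrt{\beta_1\alpha_1}.
\]
By Cauchy--Schwarz,
\[
\mathsf A[|\hat m|]\le(\mathsf A[Q]\,\mathsf A[\tilde s])^{1/2}\lesssim E+\sqrt{ED}+I .
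\]
The theorem follows from $\mathcal G_T\le\mathsf A[|\hat m|]+\mathsf A[|e|]$ and $\beta_1\alpha_1\sigma^2\le ED$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Standard smoothness gives $\norm{\nabla f(x_0)}_*\le\sqrt{2\Delta L}=G\sqrt{2R}$. Since $P\ge k^2$ and $T\ge R$, formula \eqref{eq:F} gives $F\lesssim\ln(dT)$. Since $T\ge k^4\ln(dk)$, we get $\kappa\lesssim1$.

In all three cases $\Delta/(\eta T)\le\sigma/k^2$ and $\sqrt{\alpha_2}+\beta_1\alpha_1\le2/k^2$. In case (i), $\Lambda\le k^2L$ and $\Lambda'\le kL$. In case (ii), $\Lambda,\Lambda'\le L$. In case (iii), $\Lambda\lesssim PL/k^2$ and $\beta_1=0$. So in each case
\[
E\lesssim\sigma/k^2,\qquad D\lesssim\sigma,\qquad\beta_1\eta\Lambda'/\alpha_1\le\sigma/k .
\]
Finally, in cases (i) and (ii), $\iota\le k^4/T\lesssim1/(1+R)$, so $\iota\norm{\nabla f(x_0)}_*\lesssim G$. Apply Theorem~\ref{thm:block}.
\end{proof}

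\section{Proof of the Lower Bound}\label{app:lower}
The auxiliary notation of Appendix~\ref{app:upper} is not carried over. Multiplying the stochastic losses by $c$, and $v_0,\eps$ by $c^2$, leaves the iterates unchanged. It therefore suffices to take $G=1/k$ and to build noise with $\sum_i\sigma_i\le12$; the factor $12$ only changes $C$. We assume $k\ge16$ and start at $x_0=0$. Put $Q=kT$, so that $\Gamma=\ln Q\ge1+\ln T$. Define
\begin{gather*}
n=\lceil Q^{20}\rceil,\quad n_1=\lceil Q^7\rceil,\quad K_0=\lceil\min\{H/L,k^4\}\rceil,\quad\tau_0=\min\{G,T^{-1/2}\},\quad\tau=\frac1{K_0\sqrt T},\\
o_t=1-\beta_1^t,\qquad w_t=1-\beta_2^t,\qquad\eps_t=\eps+\beta_2^tv_0,\qquad\lambda_t=\frac\eta{\sqrt{n^2\eps_t+w_t}} .
\end{gather*}
Note that $\tau_0\ge1/Q$. We also use $\frac12\min\{1,\alpha t\}\le1-(1-\alpha)^t\le\min\{1,\alpha t\}$ for $\alpha\in(0,1]$.

\subsection{Prescribing the stochastic gradients}
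Each construction specifies deterministic \emph{planned gradients} $\gamma_0,\dots,\gamma_T$ and a \emph{script} of independent random vectors $\hat g_1,\dots,\hat g_T$. The \emph{scripted trajectory} is the one Adam follows when $g_t=\hat g_t$. Let $B_t$ be further independent Bernoulli variables with mean $1/(4T)$, and set
\[
f_t(x)=f(x)+\xi_t^\top x,\qquad\xi_t=\hat g_t-\gamma_{t-1}-4TB_t(\E\hat g_t-\gamma_{t-1}).
\]
Then $\E\xi_t=0$ and
\begin{equation}\label{eq:var}
\E\xi_{t,i}^2\le\operatorname{Var}(\hat g_{t,i})+4T(\E\hat g_{t,i}-\gamma_{t-1,i})^2 .
\end{equation}
With probability at least $3/4$, all $B_t$ vanish. If in addition $\nabla f(x_t)=\gamma_t$ along the scripted trajectory, then by induction Adam follows that trajectory.

The loss will depend only on the means of some disjoint groups of coordinates. A derivative $\gamma$ with respect to a group mean is shared equally by the coordinates of the group, and contributes $|\gamma|$ to the $\ell_1$ norm. We describe gradients and scripts by their totals over each group. The groups are as follows.
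\begin{itemize}
\item One \emph{control} coordinate $y$ has script $-\tau_0$ and planned gradient $0$ or $\tau_0$. By \eqref{eq:var}, $\sigma_i=4$ suffices. Since $n\tau_0\ge1$,
\begin{equation}\label{eq:y}
y_t-y_{t-1}=\frac{\eta o_t\tau_0}{\sqrt{\eps_t+w_t\tau_0^2}}\ge o_t\lambda_t .
\end{equation}
\item There are $K_0$ \emph{clock} coordinates, each its own group. They have planned gradient $0$ and deterministic scripts in $[-\tau,0]$. Here $\sigma_i=2/K_0$ suffices.
\item Two \emph{dense} groups have $n$ coordinates each. Round the planned total to the nearest point of $\{-1,-1+2/n,\dots,1\}$. The script is a uniformly random vector in $\{\pm1/n\}^n$ with that total. The bias per coordinate is at most $1/n^2$, so $\sigma_i=2/n$ suffices. Every coordinate has denominator $\sqrt{\eps_t+w_t/n^2}$. Hence the group mean $z$ moves deterministically:
\begin{equation}\label{eq:z}
z_t-z_{t-1}=-\lambda_t\tilde m_t ,
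\end{equation}
where $\tilde m_t$ is the momentum average of the rounded totals.
\item One \emph{spike} group has $n_1$ coordinates with $\sigma_i=2/n_1$. Its script is given in the proof of Lemma~\ref{lem:floor}.
\end{itemize}
Unused coordinates have zero script and zero gradient. The groups fit in dimension $Q^{21}$. The $\sigma_i$ sum to $12$ and do not depend on the hyperparameters.

Suppose $f$ is a function of $J\le K_0+3$ group means, and that this function has standard smoothness $L/6$ on $\ell_\infty^J$. Then $f$ has standard smoothness $L/6$ as well. The reduced function is also $L/6$-smooth in the Euclidean norm. So Definition~\ref{def:smooth} holds with $H_i=L/(6n')$ on each group of size $n'$, and with arbitrarily small weights elsewhere. The weights sum to at most $(K_0+4)L/6\le H$. It therefore suffices to check smoothness $L/6$ in the reduced space.

\subsection{Short horizon or short second-moment memory}
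\begin{lemma}\label{lem:floor}
There is an absolute constant $C_0\ge4$ such that the conclusion of Theorem~\ref{thm:lower} holds if $R\ge27$ and either $T\le k^4/4$ or $\alpha_2\ge C_0\Gamma/k^4$.
\end{lemma}
\begin{proof}
Let $z$ be the mean of one dense group and $\zeta$ the mean of the spike group. For some $\mu\in[0,G]$ chosen below, let
\[
U=\tau_0y+\mu\zeta+Gz,\qquad f=\varphi(U),\qquad\varphi(0)=0,\qquad\varphi'(u)=\min\{1,(1+u/(2\Delta))_+\}.
\]
The initial gap is $\Delta$, and the reduced smoothness is at most $9G^2/(2\Delta)\le L/6$. Where $U\ge0$, the gradient equals $\nabla U$ and has $\ell_1$ norm at least $G$. We plan this gradient at every step. It suffices to show that, with probability at least $3/4$, $U\ge0$ along the whole scripted trajectory.

At step $t$ the control raises $U$ by $Y_t$, and the dense group lowers it by at most $Z_t$, where
\[
Y_t=\frac{\eta o_t\tau_0^2}{\sqrt{\eps_t+w_t\tau_0^2}}\ge\tau_0o_t\lambda_t,\qquad Z_t=2G^2o_t\lambda_t .
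\]
If $T\le k^4/4$, then $\tau_0\ge2G^2$ and $\mu=0$ works. If $\eps_t\ge1/n$, then
\begin{equation}\label{eq:ZY}
\frac{Z_t}{Y_t}\le\frac{\sqrt{\eps_t+1}}{n\sqrt{\eps_t}\,\tau_0^2}\le Q^2\sqrt{2/n}\le\frac12 .
\end{equation}
So $\mu=0$ also works if $\eps\ge1/n$. From now on assume $\eps<1/n$ and $\alpha_2\ge C_0\Gamma/k^4$.

\emph{The spikes.} Set $\mu=16G^2$, $p=\mu^2$ and $W=\lceil20\Gamma/\alpha_2\rceil$. Then $\beta_2^W\le Q^{-20}$, and $pW\le1/400$ if $C_0$ is large. Let $t_1$ be the last $t\in[1,T]$ with $\eps_t\ge1$, or $0$ if there is none. Independently, each time $t>t_1$ is a \emph{spike} with probability $p$. The script total of the spike group is $-\mu+c_t$, shared equally among its coordinates, where
\[
c_t=2\mu\ \text{ if }t\le t_1,\qquad c_t=2\mu/p\ \text{ at a spike},\qquad c_t=0\ \text{ otherwise}.
\]
This total has mean $\mu$ and variance at most $4$, so the noise bound holds. Let
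\[
S_t^2=n_1^2\eps_t+\sum_{j\le t}\alpha_2\beta_2^{t-j}(c_j-\mu)^2 .
\]
At step $t$ the group changes $U$ by
\[
X_t-\frac{\eta\mu}{S_t}\sum_{j\le t}\alpha_1\beta_1^{t-j}c_j,\qquad\text{where }X_t=\frac{\eta\mu^2o_t}{S_t}\ge0 .
\]
We have $S_t\ge\beta_2^{(t-j)/2}S_j$. By \eqref{eq:basic}, the total decrease ever caused by $c_j$ is at most $2\eta\mu c_j/S_j$. We charge this whole amount at time $j$.

\emph{Times up to $t_1$.} For $j\le t_1$ the charge is at most $4\eta/(n_1\sqrt{\eps_j})$. Since $o_j\ge\alpha_2\ge Q^{-4}$, we have $Y_j\ge\eta Q^{-6}/\sqrt{2\eps_j}$. So the charge is at most $Y_j/2$. With \eqref{eq:ZY}, each such step has a nonnegative balance.

\emph{Later times.} A spike at $j$ has $S_j\ge\sqrt{\alpha_2}\mu/p$, so its charge is at most $4\eta\mu/\sqrt{\alpha_2}\le4\eta\mu W$. Call $t$ \emph{calm} if $(t-W,t]$ contains no spike. At a calm time,
\[
S_t^2\le n_1^2\eps_t+w_t\mu^2+4\beta_2^W\mu^2/p^2\le n_1^2\eps_t+2w_t\mu^2 .
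\]
Since $n_1\le n\mu$, this gives $X_t\ge\mu o_t\lambda_t/\sqrt2\ge Z_t$ at every calm time. For $t>t_1+W$ we have $\eps_t\le2Q^{-20}$, hence $n_1^2\eps_t\le\mu^2$, and also $o_t\ge w_t\ge\frac12$. For such $t$ it follows that $Z_t\le\frac3{16}\eta\mu$, and that $X_t\ge\frac14\eta\mu$ if $t$ is calm.

The running averages of the spike indicators form a nonnegative reverse martingale with mean $p$. By Doob's maximal inequality, with probability at least $3/4$ every interval $(t_1,t_1+j]$ contains at most $4pj$ spikes. Assume this event.

If $j<100W$, the interval has no spike, so each of its steps has a nonnegative balance. If $j\ge100W$, its first $W$ steps still have nonnegative balances. At least $j-W-4pjW\ge0.98j$ of its other steps are calm. Its total balance is therefore at least
\[
\eta\mu j\big(\tfrac{0.98}4-\tfrac3{16}-16pW\big)\ge0 .
\]
Thus $U\ge0$ at all times.
\end{proof}

\subsection{Interpolation in \texorpdfstring{$\ell_\infty$}{l-infinity}}
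We apply the envelope construction of \citet{azagra} and track its dependence on the dimension.

\begin{lemma}\label{lem:interp}
Let $J\ge3$ and $M>0$. Suppose finitely many triples $(x_t,\phi_t,\gamma_t)\in\R^J\times\R\times\R^J$ satisfy, for all $s,t$,
\[
|\phi_t-\phi_s-\gamma_s^\top(x_t-x_s)|\le M\norm{x_t-x_s}_\infty^2,\qquad\norm{\gamma_t-\gamma_s}_1\le M\norm{x_t-x_s}_\infty .
\]
Then there is a function $f$ with standard smoothness $O(M\ln J)$ on $\ell_\infty^J$ such that $f(x_t)=\phi_t$, $\nabla f(x_t)=\gamma_t$ and $\inf f\ge\min_t(\phi_t-\norm{\gamma_t}_1^2/(16M))$.
\end{lemma}
\begin{proof}
Let $p=2\ln J$, so that $\norm x_\infty\le\norm x_p\le\sqrt e\norm x_\infty$. Put $B=4ep M$. Call $h$ \emph{semiconvex} if
\[
h(\theta x+(1-\theta)x')\le\theta h(x)+(1-\theta)h(x')+B\theta(1-\theta)\norm{x-x'}_\infty^2
\]
for all $x,x'$ and $\theta\in[0,1]$. Call $h$ \emph{semiconcave} if $-h$ is semiconvex. For $p\ge2$, the function $\frac12\norm\cdot_p^2$ is $(p-1)$-smooth with respect to $\norm\cdot_p$ \citep[Chapter~5]{beck}. Hence, among the functions
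\[
\psi_t^\pm(x)=\phi_t+\gamma_t^\top(x-x_t)\pm4M\norm{x-x_t}_p^2,
\]
each $\psi_t^+$ is semiconcave and each $\psi_t^-$ is semiconvex. Write $r_t=\norm{x-x_t}_\infty$. By hypothesis, the affine parts of $\psi_t^-$ and $\psi_s^+$ differ at $x$ by at most $2M(r_s+r_t)^2\le4M(r_s^2+r_t^2)$. Thus $\psi_t^-\le\Psi:=\min_s\psi_s^+$. The function $\Psi$ is semiconcave.

Let $f$ be the supremum of all semiconvex functions below $\Psi$. It is semiconvex. It lies between $\psi_t^-$ and $\psi_t^+$, so it has the required values and gradients. Constants are semiconvex, so $\inf f\ge\inf\Psi$, which gives the stated lower bound.

To see that $f$ is semiconcave, let $\bar x=\theta x+(1-\theta)x'$ and consider
\[
h(v)=\theta f(v+x-\bar x)+(1-\theta)f(v+x'-\bar x)-B\theta(1-\theta)\norm{x-x'}_\infty^2 .
\]
This function is semiconvex. It lies below $\Psi$, because $f\le\Psi$ and $\Psi$ is semiconcave. So $h(\bar x)\le f(\bar x)$, which is the desired inequality.

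The function $f+B\norm\cdot_2^2$ is convex and finite, so $f$ is continuous. Every mollification $f_\delta$ is both semiconvex and semiconcave, so $|u^\top\nabla^2f_\delta\,u|\le2B\norm u_\infty^2$. By polarization, $\nabla f_\delta$ is $4B$-Lipschitz from $\ell_\infty$ to $\ell_1$. This passes to $f$ by the Arzel\`a--Ascoli theorem.
\end{proof}

\subsection{A fast clock}
By Lemma~\ref{lem:floor}, we may now assume
\begin{equation}\label{eq:N}
N:=\min\{T,1/\alpha_2\}\ge\frac{k^4}{C_0\Gamma}.
\end{equation}
Let $\ell=\lceil\max\{1/\alpha_1,N/K_0\}\rceil$. Clock $i\in\{0,\dots,K_0-1\}$ receives the script $-\tau/\sqrt{A_{t,i}}$, where $A_{t,i}\in\{1,\dots,K_0\ell\}$ is congruent to $t-i\ell$ modulo $K_0\ell$. The planned gradient of the control is now $0$.

The control and all clocks increase along the scripted trajectory. Let $D(s,t)$ be the largest increase of any of them between times $s$ and $t$. It is nondecreasing under inclusion of intervals. Define
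\[
q_t=\min\{\alpha_1\sqrt t,\ell^{-1/2}\}\sqrt{\frac{w_t}{24\alpha_2\Gamma}},\qquad\rho_t=\lambda_tq_t .
\]
Both sequences are nondecreasing. For $\rho_t$ this holds because $\lambda_t\sqrt{w_t}=\eta(1+n^2\eps_t/w_t)^{-1/2}$ is nondecreasing.

\begin{lemma}\label{lem:clock}
Let $0\le s<t\le T$. Then $\sum_{s<j\le t}\rho_j^2\le\Gamma D(s,t)^2$. If $t-s\le\ell$, then also $\sum_{s<j\le t}\rho_j\le D(s,t)$.
\end{lemma}
\begin{proof}
Within any run of at most $\min\{K_0\ell,T\}$ steps, the values $A_{j,i}$ of a clock are distinct. So its squared scripts sum to at most $\tau^2\Gamma$ over the run. Since $K_0\ell\ge N$, either $K_0\ell\ge T$ or $\beta_2^{K_0\ell}\le1/e$. Hence its squared denominator at time $j$ is at most $\eps_j+V$, where $V=2\alpha_2\tau^2\Gamma$. Since $n^2V\ge\alpha_2T\ge w_j$,
\begin{equation}\label{eq:clockden}
\frac\eta{\sqrt{\eps_j+V}}\ge\lambda_j\sqrt{\frac{w_j}V}.
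\end{equation}

Put $h=t-s$. Let $j_0=0$ if $s<\ell$. Otherwise let $j_0$ be the largest multiple of $\ell$ that is at most $s-\ell$. The clock $i\equiv j_0/\ell\pmod{K_0}$ has $A_{j,i}\le j-j_0$ for all $j>j_0$.

Fix $j\in(s,t]$ and let $A=j-j_0\le2\ell+h$. The momentum of this clock has magnitude at least $\tau(1-\beta_1^A)/\sqrt A$. If $A\ge1/\alpha_1$, this is at least $\tau/(2\sqrt{2\ell+h})$. Otherwise $A<\ell$, which forces $A=j$, and it is at least $\tau\alpha_1\sqrt j/2$. In both cases \eqref{eq:clockden} shows that the clock advances at step $j$ by at least $\rho_j\sqrt{3/(2+h/\ell)}$.

For $h\le\ell$ this proves the second claim. For every $h$ it gives $D(s,t)\ge\sqrt h\,\rho_{s+1}$. Applying this to the interval $(j-1,t]$ gives $\rho_j^2\le D(s,t)^2/(t-j+1)$. Sum over $j$.
\end{proof}

\begin{lemma}\label{lem:sums}
With $K$ as in Theorem~\ref{thm:lower},
\[
\sum_{t=1}^T\frac{o_t^2}{q_t^2}\lesssim\frac{\Gamma^3T}{\min\{H/L,\alpha_1k^4\}},\qquad\alpha_1\sum_{t=1}^T\frac1{q_t}\lesssim\Gamma^{3/2}\Big(1+\frac{\alpha_1T}{\sqrt K}\Big).
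\]
\end{lemma}
\begin{proof}
We have
\[
\frac1{q_t^2}\le48\Gamma\,\frac{\max\{1/(\alpha_1^2t),\ell\}}{\min\{t,N\}},\qquad\frac1{\min\{t,N\}}\le\frac T{Nt},\qquad\frac\ell N\le\frac2{\alpha_1N}+\frac2{K_0}.
\]
Since $o_t^2\le\min\{1,\alpha_1t\}$ and $1/\alpha_1\le\ell$, the first sum is at most $48\Gamma^2T\ell/N$. Now use \eqref{eq:N}.

For the second sum, first consider the times with $1/(\alpha_1^2t)>\ell$. They satisfy $t<1/\alpha_1\le1/\alpha_2$, so $\min\{t,N\}=t$, and they contribute $O(\Gamma^{3/2})$. The other times contribute at most a constant times
\[
\sqrt\Gamma\,\alpha_1T\sqrt{\ell/N}\lesssim\sqrt\Gamma\Big(\frac{\alpha_1T}{\sqrt{K_0}}+T\sqrt{\frac{\alpha_1}N}\Big).
\]
Here $K_0\ge K$. If $\alpha_1k^4\ge1$, then \eqref{eq:N} gives $T\sqrt{\alpha_1/N}\lesssim\sqrt\Gamma\alpha_1T/\sqrt K$. Otherwise $K=1$, and $N\ge\min\{T,1/\alpha_1\}$ gives $T\sqrt{\alpha_1/N}\le1+\alpha_1T$.
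\end{proof}

\subsection{Two hard losses}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:floor} covers (a). It also covers (b) when $k^4$ is the largest of the three terms. In the remaining cases we may assume \eqref{eq:N}.

The reduced space consists of the control, the clocks and the two dense means, so $J=K_0+3$. Identify the pair of dense means with $z\in\mathbb C$, with the real inner product $\ip\cdot\cdot$. We plan the gradient $\gamma_t=Ge^{\ii\theta_t}$ on $z$, and $0$ on the other coordinates. Its $\ell_1$ norm lies in $[G,\sqrt2G]$. The scripted trajectory $x_t$ in the reduced space is deterministic.

The rounded totals have modulus at most $2G$. Hence
\begin{equation}\label{eq:m}
|\tilde m_t|\le2Go_t,\qquad|\tilde m_t-\tilde m_{t-1}|\le4\alpha_1G .
\end{equation}
By \eqref{eq:y} and \eqref{eq:z},
\begin{equation}\label{eq:zpath}
\sum_{s<j\le t}|z_j-z_{j-1}|\le D(s,t)\le\norm{x_t-x_s}_\infty .
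\end{equation}
Let $M=cL/\Gamma$. Since $\ln J\lesssim\Gamma$, we can choose the absolute constant $c$ so that Lemma~\ref{lem:interp}, applied with $3M$, gives smoothness $L/6$. We will choose angles $\theta_t$ and values $\phi_t$, with $\phi_0=0$, that satisfy the hypotheses of that lemma and have $\min_t\phi_t\ge-\Delta/2$. Since $G^2/M=\Delta\Gamma/(cR)\le\Delta/2$, the interpolant then has initial gap at most $\Delta$. Adam follows the scripted trajectory with probability at least $3/4$, which proves the theorem.

\paragraph{Raising the value.}
Suppose $Rk^2K$ is the largest term in (b). Then $\alpha_1k^4\ge1$, since otherwise the third term would be larger. So $K=\min\{H/L,\alpha_1k^4\}$. Take $\theta_t=0$ and
\[
\phi_t-\phi_{t-1}=\ip{\gamma_t}{z_t-z_{t-1}}+\frac M\Gamma\rho_t^2 .
\]
All planned gradients are equal, so the interpolation hypotheses follow from Lemma~\ref{lem:clock}. By \eqref{eq:z} and \eqref{eq:m},
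\[
\phi_{t-1}-\phi_t\le2G^2o_t\lambda_t-\frac M\Gamma q_t^2\lambda_t^2\le\frac{\Gamma G^4o_t^2}{Mq_t^2}.
\]
Lemma~\ref{lem:sums} now gives
\[
-\min_t\phi_t\lesssim\frac{\Gamma^5G^4T}{LK}=\Delta\,\frac{\Gamma^5T}{Rk^2K}\le\frac{3\Delta}C .
\]
This is enough when $C$ is large.

\paragraph{Rotating the gradient.}
Suppose $Rk\sqrt K/\alpha_1$ is the largest term in (b). Let $t_*$ be the last $t\in[1,T]$ with $\rho_t<G/(M\ell)$, or $0$ if there is none. Put $\omega_t=0$ for $t\le t_*$, and $\omega_t=M\rho_t/G$ for $t>t_*$. Define
\[
\theta_t=\sum_{j\le t}\omega_j,\qquad\bar\gamma_t=\int_0^1Ge^{\ii(\theta_{t-1}+u\omega_t)}\,du,\qquad\phi_t-\phi_{t-1}=\ip{\bar\gamma_t}{z_t-z_{t-1}} .
\]

We claim that for $s<t$ the arc $\{Ge^{\ii\theta}:\theta_s\le\theta\le\theta_t\}$ has diameter at most $2MD(s,t)$. If $(s,t]$ has at most $\ell$ times after $t_*$, the length of the arc is at most $MD(s,t)$ by Lemma~\ref{lem:clock}. Otherwise, apply that lemma to $\ell$ consecutive such times. It gives $D(s,t)\ge G/M$, while the diameter is at most $2G$. This proves the claim.

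It follows that $\norm{\gamma_t-\gamma_s}_1\le3MD(s,t)$. For $s<j\le t$, the point $\bar\gamma_j$ lies in the convex hull of the arc. So for $\gamma\in\{\gamma_s,\gamma_t\}$, \eqref{eq:zpath} gives
\[
|\phi_t-\phi_s-\ip\gamma{z_t-z_s}|\le\sum_{s<j\le t}|\bar\gamma_j-\gamma|\,|z_j-z_{j-1}|\le2MD(s,t)^2 .
\]
Thus the interpolation hypotheses hold.

It remains to bound the values. For $t\le t_*$,
\[
|\phi_t-\phi_{t-1}|\le2G^2\lambda_t=\frac{2G^2\rho_t}{q_t}\le\frac{2G^3\alpha_1}{Mq_t}.
\]
For $t>t_*$ we have $\bar\gamma_t=(\gamma_t-\gamma_{t-1})/(\ii\omega_t)$. Put $\chi_t=\tilde m_t/q_t$ for $t\ge1$ and $\chi_0=0$. Then
\[
\phi_t-\phi_{t-1}=-\frac GM\ip{(\gamma_t-\gamma_{t-1})/\ii}{\chi_t}.
\]
Summation by parts gives
\[
|\phi_t-\phi_{t_*}|\le\frac{3G^2}M\sum_{j=1}^T|\chi_j-\chi_{j-1}| .
\]
Write $\chi_j=\sum_{i\le j}(\tilde m_i-\tilde m_{i-1})/q_j$. Since $q_j$ is nondecreasing, the sequence $j\mapsto\mathbf 1\{j\ge i\}/q_j$ has total variation at most $2/q_i$. By \eqref{eq:m}, the total variation of $\chi$ is at most $8\alpha_1G\sum_i1/q_i$. Lemma~\ref{lem:sums} then gives
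\[
\max_t|\phi_t|\le\frac{26G^3\alpha_1}M\sum_{t=1}^T\frac1{q_t}\lesssim\Delta\,\frac{\Gamma^{5/2}}{Rk}\Big(1+\frac{\alpha_1T}{\sqrt K}\Big).
\]
By (b) and $R\ge C\Gamma^3$, we get $\max_t|\phi_t|\le\Delta/2$ when $C$ is large.
\end{proof}

\end{document}
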